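# Perfect Discrimination When the Coordinates Are Independent in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Observations from two classes are formed from $N$ independent, centered, sub-Gaussian variables by one unknown rotation and a fixed amount of isotropic Gaussian noise. Suppose the variables are identically distributed within each class. If the class variances differ, one training vector per class gives perfect discrimination as $N\to\infty$. For every other pair of distinct laws, order $N$ training vectors are necessary and sufficient, although one per class would do in a known basis. For these pairs the optimal error with $o(N)$ training vectors is found exactly, and it is attained by using only the length of the vector to be classified. The method also gives a four moment theorem in total variation: the Gram matrices of $n$ such vectors, under two laws with four matching moments, are within $O(\sqrt{n/N})$, and this order is best possible. A version without noise is proved for certain smooth, compactly supported densities.**

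## I. Introduction

Independent coordinates can make high dimension an advantage. Chandrasekaran and Jain [4] and Van Ness [16] asked when the probability of error tends to zero as the number $N$ of independent variables grows and the training size stays fixed. Rules which compare the marginal distributions are now known to achieve this under mild separation conditions [13], [14].

Van Ness pointed out that a rule of product form presupposes advance knowledge of the independence, and that the usual Parzen estimate with a Gaussian window is not of that form. That estimate treats all orthonormal bases alike, as do nearest neighbor rules and radial kernel machines. This raises the question studied here. If the variables are independent in some basis, but the rule is not told which, how much training data does perfect discrimination take?

We answer this up to constant factors for centered sub-Gaussian variables, identically distributed within each class and observed with Gaussian noise. The training size needed is either bounded or of order $N$, according as the class variances differ or agree (Corollary 6). In the second case $o(N)$ training vectors are asymptotically worthless to a user who knows the two laws (Theorem 3). The lower bound of order $N$ also allows the laws to vary with the coordinate (Theorem 2).

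Several earlier results are related. For fixed training size, Hall *et al.* [7] showed that the limiting behavior of Euclidean rules is governed by means and variances. Ng [10] and Li *et al.* [9] constructed particular problems which are hard for rotation invariant learners; our bound applies to every pair of laws with equal variances in the model above. Auddy and Yuan [1] showed that estimating an independent basis takes a sample size linear in the dimension. That does not settle classification, since a rule might pool a little information about each of $N$ directions. Second moment bounds for a single hidden direction appear in [5] and [11].

Our main tool is a comparison of entire Gram matrices. For log-concave entries, Bubeck and Ganguly [3] showed that the off-diagonal part of the Gram matrix of $n$ vectors is close to Gaussian in total variation when $n$ is below $N^{1/3}$, up to logarithms. The four moment theorem of Tao and Vu [15] allows much larger $n$, but concerns local eigenvalue statistics. For sub-Gaussian entries with a Gaussian component and four matching moments, we obtain closeness in total variation for all $n=o(N)$. We know of no earlier result of this kind in that range. The proof combines Lindeberg replacement, as in [15], with the truncated second moment method, as in [11]. Proposition 1 links the two by reducing $N$ hidden directions to one.

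## II. Notation and Invariant Classification

The classes $C_1$ and $C_2$ are equally likely. An observation is

$$X=O\xi+\sigma z. \tag{2a}$$

Here $O$ is an unknown $N\times N$ orthogonal matrix, the same for all observations, and $z$ is an independent standard normal vector. The *hidden variables* $\xi_1,\dots,\xi_N$ are independent, and $\xi_i$ has law $F_i$ in $C_1$ and $G_i$ in $C_2$.

All hidden laws are assumed *admissible*, meaning that

$$E\xi_i=0,\qquad E\exp(\xi_i^2)\le2 .$$

Unless stated otherwise, $0<\sigma\le1$. Any centered sub-Gaussian law and any positive noise level meet these conditions after a change of unit.

There are $m_1$ training vectors from $C_1$, $m_2$ from $C_2$, and one test vector. Put $n=m_1+m_2+1$. The best error obtainable without knowing the basis is

$$P_e^*=\inf_{\text{rules}}\ \sup_O P_e ,$$

where the rule may use $\sigma$ and all the $F_i$ and $G_i$.

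Write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the total variation norm, so that probability measures are at distance at most 2. Give $O$ the uniform (Haar) distribution, and let $\mathbb P$ and $\mathbb Q$ be the joint laws of the $n$ vectors when the test vector is from $C_1$ and $C_2$, respectively. Then

$$P_e^*\ge\tfrac12-\tfrac14\|\mathbb P-\mathbb Q\| . \tag{2b}$$

A rule is *invariant* if its decision is unchanged when all $n$ vectors are rotated together. Its error does not depend on $O$. Our lower bounds therefore apply to every invariant rule even when $O$ is the identity, that is, in the model of [16].

The letters $c$ and $C$ denote positive constants which may change from line to line. In Section IV they are absolute unless stated otherwise.

## III. A Counterexample

Large information per coordinate does not ensure that an invariant rule can learn anything.

*Example 1*

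Let $a=1/3$. Let $F_i=F$ put mass $2/3$ at $0$ and $1/6$ at each of $\pm a\sqrt3$, and let $G_i=G$ be normal with mean 0 and variance $a^2$. These laws have the same first five moments, while their sixth moments are $9a^6$ and $15a^6$.

The divergence between the classes is proportional to $N$, and the Bayes rule is asymptotically perfect by [16, Corollary 3]. If the basis is known, one training vector per class is enough even when $F$ and $G$ are unknown. Indeed, the empirical distribution of the $N$ coordinates of a vector converges to the marginal distribution of its class.

In contrast, for fixed $\sigma>0$, Corollary 4 below shows that every invariant rule has error $\frac12-O(N^{-1/2})$ or more as long as $n\le c\sigma^4N$. This includes the Gaussian Parzen rule with any window width.

Some smoothness is needed for such a conclusion. If $\sigma=0$, then $|X|^2$ is a multiple of $3a^2$ in $C_1$ and almost surely is not in $C_2$.

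## IV. Four Matching Moments

Consider $n$ observations $X_j=O\xi^{(j)}+\sigma z_j$, with $O$ uniform. Arrange the hidden vectors as the rows of a matrix $\Xi=(\xi_{ji})$. Its entries are independent and admissible, and their laws may all differ. In Propositions 1–3 we assume

$$n\le c\sigma^4N \tag{4a}$$

for a sufficiently small absolute constant $c$. Put

$$d=N-n,\qquad \tau=\frac1{\sigma^2\sqrt d}.$$

Thus $d\ge N/2$, the quantity $n\tau^2$ is small, and $\tau\le1/8$.

*Proposition 1:* Fix $i$. There is a $\sigma$-field $\mathcal F$, determined by $O$ and the columns of $\Xi$ other than the $i$th, conditionally on which

$$X_j=w_j+\xi_{ji}v+\sigma z_j,\qquad j=1,\dots,n .$$

Here the $w_j$ are known. The vector $v$ is uniform on the unit sphere of a known $d$-dimensional subspace, and is independent of column $i$ and of the noise.

*Proof:* Let $e_i$ be the $i$th coordinate vector. The $n$ vectors $\xi^{(j)}-\xi_{ji}e_i$ are orthogonal to $e_i$. Choose measurably an $n$-dimensional subspace $V$ which contains them and is orthogonal to $e_i$.

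Let $\mathcal F$ be generated by the other columns and the restriction of $O$ to $V$. It determines $w_j=O(\xi^{(j)}-\xi_{ji}e_i)$. By invariance of Haar measure, $v=Oe_i$ is conditionally uniform on the unit sphere of $(OV)^\perp$. Q.E.D.

Thus revealing the whole contribution of the other $N-1$ variables costs only $n$ dimensions.

We next bound the effect of changing one column. For use in Section V, we also allow a small change in the noise level of the last vector. For $\xi\in\mathbb R^n$ and $|\theta|\le N^{-1/2}$, let $L_{\xi,\theta}$ be the law of

$$\big(\xi_1v+\sigma z_1,\ \dots,\ \xi_{n-1}v+\sigma z_{n-1},\ \xi_nv+\sigma\sqrt{1+\theta}\,z_n\big).$$

For a signed measure $\mu$ on pairs $(\xi,\theta)$, put $L_\mu=\int L_{\xi,\theta}\,d\mu$.

Let $v'$ be an independent copy of $v$, and put $q=v\cdot v'$ and $\rho=q/\sigma^2$. The law of $q$ is symmetric, and

$$Eq^{2k}=\frac{1\cdot3\cdots(2k-1)}{d(d+2)\cdots(d+2k-2)} .$$

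Hence the even moments of $\rho$ are at most those of a centered normal variable with variance $\tau^2$. Write $E_0$ for expectation restricted to the event $|\rho|\le1/8$.

Given $v$ and $v'$, take the likelihood ratios for $(\xi,\theta,v)$ and $(\xi',\theta',v')$ with respect to the pure noise law of $(\sigma z_1,\dots,\sigma z_n)$. Completing the square shows that their inner product under that law is

$$H=H_0\exp\Big(\rho\sum_{j<n}\xi_j\xi_j'\Big),$$

where

$$H_0=(1-\theta\theta')^{-N/2}\exp\frac{2q\xi_n\xi_n'+\theta'\xi_n^2+\theta\xi_n'^2}{2\sigma^2(1-\theta\theta')} . \tag{4b}$$

*Proposition 2:* If $\int e^{|\xi|^2/2}\,d|\mu|\le4^n$, then

$$\|L_\mu\|^2\le2E_0\iint H\,d\mu\,d\mu+C\tau^6 .$$

*Proof:* From (4b),

$$0\le H\le2\exp\{(|\rho|+\tau)(|\xi|^2+|\xi'|^2)\}. \tag{4c}$$

Put $R=1/(128\tau^2)$, and let $\mu_R$ be the restriction of $\mu$ to $|\xi|^2\le R$. Then $\|\mu-\mu_R\|\le4^ne^{-R/2}$. The Cauchy–Schwarz inequality under the pure noise law gives

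$$\|L_{\mu_R}\|^2\le E\iint H\,d\mu_R\,d\mu_R .$$

If $|\rho|\le1/8$, then (4c) is at most $2e^{(|\xi|^2+|\xi'|^2)/4}$. Replacing $\mu_R$ by $\mu$ therefore changes the double integral by at most $4\cdot16^ne^{-R/4}$.

If $|\rho|>1/8$, then on the support of $\mu_R\times\mu_R$,

$$H\le2e^{4R|\rho|}\le2e^{8R|\rho|-R/2}.$$

Since $Ee^{8R|\rho|}\le2e^{32R^2\tau^2}=2e^{R/4}$, this case also contributes at most $4\cdot16^ne^{-R/4}$.

Finally, $\|L_\mu\|^2\le2\|L_{\mu_R}\|^2+2\|\mu-\mu_R\|^2$. By (4a), $16^n\le e^{R/8}$. All the errors are thus at most $Ce^{-R/8}\le C\tau^6$. Q.E.D.

We shall use Taylor's formula in the following form. Let $\alpha$ and $\beta$ be signed measures on the line with moments $\alpha_l$ and $\beta_l$. Suppose that $e^{x^2/2}$ has integral at most 4 under both $|\alpha|$ and $|\beta|$. Then, for $|\rho|\le1/8$ and $k\le6$,

$$\iint e^{\rho xx'}\,d\alpha\,d\beta=\sum_{l<k}\frac{\alpha_l\beta_l}{l!}\rho^l+O(|\rho|^k). \tag{4d}$$

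*Proposition 3:* Let $\Pi(\rho)$ be a product of at most $n$ functions $K(\rho)=Ee^{\rho xx'}$, where in each factor $x$ and $x'$ are independent with a common admissible law. Then $\Pi\ge1$, and for $0\le k\le10$,

$$E_0|\rho|^k\Pi\le C\tau^k,\qquad E_0\,\rho^4(\Pi-1)\le Cn\tau^6 .$$

If $k$ is odd, then also

$$|E_0\,\rho^k\Pi|\le Cn\tau^{k+3}.$$

*Proof:* Since the laws are centered, Jensen's inequality and (4d) give, for $|\rho|\le1/8$,

$$1\le K(\rho)\le1+C\rho^2,\qquad |K(\rho)-K(-\rho)|\le C|\rho|^3 .$$

Consequently

$$0\le\Pi-1\le Cn\rho^2e^{Cn\rho^2},\qquad |\Pi(\rho)-\Pi(-\rho)|\le Cn|\rho|^3e^{Cn\rho^2}.$$

Because $n\tau^2$ is small, the moment comparison with a normal variable and the Cauchy–Schwarz inequality give $E|\rho|^le^{Cn\rho^2}\le C'\tau^l$ for $l\le13$. The first two bounds follow. The third follows from the symmetry of $\rho$. Q.E.D.

*Theorem 1:* Let $\Xi$ and $\tilde\Xi$ be $n\times N$ matrices with independent admissible entries. Suppose that corresponding entries have the same first four moments, and that their laws differ in at most $r$ rows. If (4a) holds, the laws of the two sets of observations $(X_1,\dots,X_n)$ are at distance at most

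$$C\sigma^{-6}\sqrt{r/N}.$$

*Proof:* Assume $r\ge1$, and replace the columns one at a time. By Proposition 1, each replacement changes the law by at most $\|L_{\mu_1-\mu_0}\|$. Here $\theta=0$, and $\mu_0=\prod_j\alpha_j$ and $\mu_1=\prod_j\beta_j$ are the two laws of the column.

Put $\mu_s=\prod_j((1-s)\alpha_j+s\beta_j)$. Then

$$\|L_{\mu_1-\mu_0}\|\le\int_0^1\|L_{\dot\mu_s}\|\,ds .$$

The derivative $\dot\mu_s$ satisfies the hypothesis of Proposition 2, since $2n2^n\le4^n$. Also

$$\iint H\,d\dot\mu_s\,d\dot\mu_s=\sum_jA_j\Pi_j+\sum_{j\ne l}B_jB_l\Pi_{jl}.$$

The sums are over the rows whose laws differ, and $\Pi_j$ and $\Pi_{jl}$ are products as in Proposition 3. The factor $A_j$ is the integral (4d) with both measures equal to $\beta_j-\alpha_j$. The factor $B_j$ is the same integral with measures $\beta_j-\alpha_j$ and $(1-s)\alpha_j+s\beta_j$.

The moments of $\beta_j-\alpha_j$ through order four vanish. Hence

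$$A_j=a_j\rho^5+O(\rho^6),\qquad 0\le a_j\le C,\qquad B_j=O(|\rho|^5).$$

Propositions 2 and 3 now give

$$\|L_{\dot\mu_s}\|^2\le C\{r(n\tau^8+\tau^6)+r^2\tau^{10}\}\le Cr\tau^6 .$$

The $N$ replacements together cost at most $CN\sqrt r\,\tau^3\le C\sigma^{-6}\sqrt{r/N}$. Q.E.D.

*Corollary 4:*

a) Let $\Xi$ and $\tilde\Xi$ have independent admissible entries with four matching moments. Put $A=\Xi+\sigma Z$ and $\tilde A=\tilde\Xi+\sigma Z$, where $Z$ has independent standard normal entries and is independent of both. For all $n$ and $N$,

$$\|\operatorname{law}(AA^T)-\operatorname{law}(\tilde A\tilde A^T)\|\le C\sigma^{-6}\sqrt{n/N}.$$

b) If $F_i$ and $G_i$ have the same first four moments for each $i$, and (4a) holds, then

$$P_e^*\ge\tfrac12-C\sigma^{-6}N^{-1/2}.$$

*Proof:* The Gram matrix of the observations has the law of $AA^T$. So a) follows from Theorem 1 with $r=n$ when (4a) holds, and is trivial otherwise. For b), take $r=1$ and use (2b). Q.E.D.

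In a), one of the two matrices may have the classical Wishart law.

*Example 2*

The order $\sqrt{n/N}$ cannot be improved. Fix $\sigma$ and take the two laws of Example 1. Let $S$ be a diagonal entry of $AA^T$, standardized by its mean and variance, which are the same under both laws. Expanding its characteristic function gives

$$E\sin S=-\frac{e^{-1/2}\kappa}{6\sqrt N}+O(N^{-1}),$$

where $\kappa$ is the skewness of a squared entry of $A$. The two values of $\kappa$ differ because the sixth moments differ. For large $N$, the two laws of $S$ are therefore at distance at least $c/\sqrt N$, with $c$ depending on $\sigma$.

The diagonal entries are independent. By [8], $n$-fold products of two laws at distance $\epsilon$ are at distance at least $c\min(1,\epsilon\sqrt n)$. This gives the lower bound $c\sqrt{n/N}$ for $n\le N$.

The fourth moment cannot be dropped either. If it alone differs among the first four, a single diagonal entry has different limiting variances under the two laws.

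## V. Asymptotically Perfect Discrimination

We now assume only that $F_i$ and $G_i$ have the same variance. In this section constants may depend on $\sigma$.

A difference of fourth moments has an effect which does not vanish as $N\to\infty$. The next proposition shows that a random change in the noise level imitates it.

Let $\delta_i=\int x^4\,d(F_i-G_i)$, so that $|\delta_i|\le2$. With independent fair signs $\epsilon_i$, put

$$U_1=\frac1{\sqrt N}\sum_{\delta_i<0}\epsilon_i\sqrt{-\delta_i},\qquad U_2=\frac1{\sqrt N}\sum_{\delta_i>0}\epsilon_i\sqrt{\delta_i}.$$

Define $\mathbb P^u$ and $\mathbb Q^u$ like $\mathbb P$ and $\mathbb Q$, except that the noise variance of the test vector is $\sigma^2+u/\sqrt N$, clipped to the interval $[\sigma^2/2,3\sigma^2/2]$.

*Proposition 5:* Suppose that $F_i$ and $G_i$ have equal variances for each $i$, that (4a) holds, and that $|u|\le\sigma^2\sqrt N/8$. Then

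$$\|E\,\mathbb P^{u+U_1}-E\,\mathbb Q^{u+U_2}\|\le C\big(\sqrt{n/N}+N^{-1/4}\big).$$

This remains true if the hidden entries of the training vectors have any other admissible laws, the same on both sides.

*Proof:* We may take $N$ large. Change the hidden variables of the test vector from $F_i$ to $G_i$, one index at a time. At step $i$, also remove the $i$th term of $U_1$ or insert the $i$th term of $U_2$, as appropriate.

Consider step $i$. By symmetry assume $\delta_i\ge0$. Condition on the other signs and on the $\sigma$-field of Proposition 1. Let $\omega$ be the unclipped noise variance of the test vector without the $i$th term. By Hoeffding's inequality, $|\omega-\sigma^2|\le\sigma^2/4$ except with probability $2e^{-cN}$.

On this event no clipping occurs. We are comparing hidden law $F_i$ and noise variance $\omega$ with hidden law $G_i$ and noise variance $\omega(1\pm s)$, where

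$$s=\frac{\sqrt{\delta_i}}{\omega N}.$$

Subtract the $w_j$ and multiply the test vector by $\sigma/\sqrt\omega$. The difference of the two laws is then $L_\mu$, where $\mu$ is the product of the laws of the training entries and a signed measure $\nu$ on $(\xi_n,\theta)$. Since $\sigma^2/\omega\le4/3$, Proposition 2 applies.

Put $y=\xi_n/\sigma$ and $b_k=\int y^k\,d\nu$. Then

$$b_0=b_1=b_2=0,\qquad b_4=N^2s^2,\qquad \int\theta^2\,d\nu=-s^2, \tag{5a}$$

and $\nu$ is unchanged by $\theta\to-\theta$.

We expand (4b) for $|\rho|\le1/8$, using $\theta,\theta'=O(1/N)$. With

$$\eta=\tfrac12(N\theta\theta'+\theta'y^2+\theta y'^2),$$

we obtain

$$\ln H_0=qyy'+\eta+O(N^{-2}|q|+N^{-3}),$$

$$H_0=e^{qyy'}(1+\eta)+\tfrac12\eta^2+O(N^{-2}|q|+N^{-3}).$$

The remainders carry a factor bounded by a polynomial in $y,y'$ times $e^{(\xi_n^2+\xi_n'^2)/4}$. This factor has bounded integral under $|\nu|\times|\nu|$.

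Terms which are odd in $\theta$ or $\theta'$ integrate to zero. By (5a),

$$\iint\tfrac12\eta^2\,d\nu\,d\nu=\tfrac18(N^2s^4-2s^2b_4)=-\frac{b_4^2}{8N^2}.$$

Together with (4d), this gives

$$\iint H_0\,d\nu\,d\nu=\frac{b_3^2}6q^3+\frac{b_4^2}{24}\Big(q^4-\frac3{N^2}\Big)+O\big(|q|^5+N^{-2}|q|+N^{-3}\big). \tag{5b}$$

The training entries multiply (5b) by a product $\Pi$ as in Proposition 3. That proposition gives $E_0q^3\Pi\le CnN^{-3}$, and bounds the contribution of the remainder by $CN^{-5/2}$. Since $Eq^4\le3/d^2$ and $P\{|\rho|>1/8\}\le C/N$, it also gives

$$E_0\Big(q^4-\frac3{N^2}\Big)\Pi\le\frac3{d^2}+\frac{Cn}{N^3}-\frac3{N^2}P\{|\rho|\le\tfrac18\}\le\frac{Cn}{N^3}.$$

By Proposition 2, step $i$ changes the law by at most

$$C(nN^{-3}+N^{-5/2})^{1/2}+4e^{-cN}.$$

Summing over $i$ completes the proof. Q.E.D.

*Theorem 2:* There are $c,c_0>0$, depending only on $\sigma$, with the following property. If $F_i$ and $G_i$ are admissible and have equal variances for each $i$, and $n\le cN$, then $P_e^*\ge c_0$.

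*Proof:* Take $c$ so small that (4a) holds and the bound of Proposition 5 is at most 1. This is possible because $n\le cN$ also forces $N\ge1/c$.

Let a rule have errors $p_1$ under $\mathbb P$ and $p_2$ under $\mathbb Q$. For $|u|\le6$ and large $N$, the likelihood ratio of the altered test noise to the original noise has second moment

$$\big(1-u^2/(\sigma^4N)\big)^{-N/2}\le C .$$

By the Cauchy–Schwarz inequality, the errors under $\mathbb P^u$ and $\mathbb Q^u$ are at most $C\sqrt{p_1}$ and $C\sqrt{p_2}$.

Each of $U_1$ and $U_2$ has variance at most 2, and so exceeds 6 in absolute value with probability at most $1/18$. Thus the errors under $E\,\mathbb P^{U_1}$ and $E\,\mathbb Q^{U_2}$ sum to at most

$$\tfrac19+C(\sqrt{p_1}+\sqrt{p_2}).$$

These two laws are at distance at most 1, so the sum is at least $1/2$. Hence $p_1+p_2$ is bounded below. Q.E.D.

With a sublinear training size the error can be found exactly.

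*Theorem 3:* Fix $\sigma>0$ and admissible laws $F$ and $G$ with equal variances, and let $F_i=F$ and $G_i=G$. For $k=1,2$, let $\varphi_k$ be the centered normal density whose variance is that of $(\xi_1+\sigma z_1)^2$ in class $C_k$. If $n=o(N)$, then

$$P_e^*\to\frac12\int\min(\varphi_1,\varphi_2).$$

The limit is attained by a rule which uses only the length of the test vector.

*Proof:* Let $\mathcal R$ be the operation of applying a new, independent, uniform rotation to the test vector alone. We first show that

$$\|\mathbb P-\mathcal R\mathbb P\|\to0. \tag{5c}$$

After halving all observations, we may assume that the normal law with the same variance as $F$ is admissible. Apply Proposition 5 with this normal law in place of $G$ for the test vector, leaving the training data unchanged.

A normal test vector gives a joint law which is fixed by $\mathcal R$, whatever its noise variance. Since $\mathcal R$ does not increase total variation, for every fixed $u$ we have

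$$\|E(\mathbb P^{u+U_1}-\mathcal R\mathbb P^{u+U_1})\|\to0. \tag{5d}$$

Choose a function $\phi_N$ with $|\phi_N|\le1$ which attains the norm in (5c), and put

$$h_N(u)=\int\phi_N\,d(\mathbb P^u-\mathcal R\mathbb P^u).$$

These functions are bounded by 2. They are uniformly Lipschitz, by Pinsker's inequality applied to the test noise. Every subsequence therefore has a further subsequence converging locally uniformly to a bounded continuous function $h$.

The variable $U_1$ converges in law to a centered normal variable $U$, possibly degenerate. By (5d), $Eh(u+U)=0$ for every $u$. If $U$ is degenerate, this says $h=0$. Otherwise $h=0$ because the translates of a normal density span a dense subspace of $L^1$. Thus $h_N(0)\to0$, which is (5c). The same argument applies to $\mathbb Q$.

Under $\mathcal R\mathbb P$ and $\mathcal R\mathbb Q$, the training data, the direction of the test vector, and its length are independent. Only the law of the length depends on the class. By (2b) and (5c), no rule improves on the best length rule by more than $o(1)$.

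Finally, $|X|^2$ is a sum of $N$ independent identically distributed variables, with the same mean in both classes. Prokhorov's theorem [12] states that the central limit theorem holds in total variation for such summands when they have a density and finite variance. Hence $(|X|^2-E|X|^2)/\sqrt N$ converges in total variation to $\varphi_1$ or $\varphi_2$. The best length rule is invariant and has the stated limiting error. Q.E.D.

## VI. Unknown Conditionals

A training size of order $N$ is sufficient, even when the laws are unknown. Consider the functions

$$T(x)=\frac1N\sum_{i=1}^N s_i\,|u_i\cdot x-t_i| , \tag{6a}$$

where $u_1,\dots,u_N$ is an orthonormal basis, $s_i=\pm1$, and $|t_i|\le1$.

The rule chooses, measurably, a function (6a) which maximizes its mean over the training vectors of $C_1$ minus its mean over those of $C_2$. It assigns the test vector to $C_1$ if $T(X)$ exceeds the midpoint of these two means.

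Let $\zeta=O^TX$, which has independent coordinates. With $E_k$ denoting expectation in class $C_k$, put

$$\gamma=\frac1N\sum_{i=1}^N\max_{|t|\le1}\Big|E_1|\zeta_i-t|-E_2|\zeta_i-t|\Big| .$$

*Theorem 4:* Let the hidden laws be admissible, let $0\le\sigma\le1$, and suppose $\gamma>0$. There is an absolute constant $C$ such that, if $\min(m_1,m_2)\ge CN/\gamma^2$, the above rule satisfies

$$P_e\le\frac{C\ln(2N)}{\gamma^2N}\qquad\text{for every }O .$$

*Proof:* For a training sample of size $m$, consider the sample mean of $|u\cdot X-t|$ minus its expectation, indexed by $|u|\le1$ and $|t|\le1$. This process vanishes at the origin. Its increments have sub-Gaussian norm at most

$$C(|u-u'|+|t-t'|)/\sqrt m .$$

Dudley's inequality [17, Theorem 8.1.6] bounds its absolute value everywhere by $C\sqrt{N/m}$, with probability at least $1-2e^{-N}$.

Thus, with probability at least $1-4e^{-N}$, both training means of every function (6a) are within $\gamma/8$ of their expectations. Using the true basis gives a function whose class expectations differ by $\gamma$. The chosen function therefore has training means differing by at least $3\gamma/4$. Its two class expectations lie on the correct sides of the midpoint, each at distance at least $\gamma/4$.

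Fix the training data. As a function of $\zeta$, $T$ is a difference of two convex functions with Lipschitz constant $N^{-1/2}$. Let $\psi$ be either one, and let $\zeta'$ be an independent copy of $\zeta$. The Efron–Stein inequality [2, Theorem 3.1] and convexity give

$$\operatorname{var}\psi\le E\sum_i(\partial_i\psi)^2(\zeta_i-\zeta_i')^2\le\frac1NE\max_i(\zeta_i-\zeta_i')^2\le\frac{C\ln(2N)}N ,$$

where $\partial\psi$ is a subgradient at $\zeta$. Chebyshev's inequality finishes the proof. The term $4e^{-N}$ is absorbed because $\gamma\le C$. Q.E.D.

*Corollary 6:* Fix $\sigma>0$ and distinct admissible laws $F$ and $G$, and let $F_i=F$ and $G_i=G$.

a) If the variances differ, one training vector per class gives $P_e\to0$.

b) If the variances agree, there are $c,C>0$ such that $P_e^*$ is bounded away from zero when $n\le cN$, while $P_e\to0$ is attained when $\min(m_1,m_2)\ge CN$.

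The successful rules need no knowledge of $O$, $F$, or $G$.

*Proof:* In a), $|X|^2/N$ has different limits in the two classes. It suffices to choose the training vector whose length is closest to that of the test vector.

In b), the lower bound is Theorem 2. For the upper bound we need only check that $\gamma$, which does not depend on $N$, is positive. The second derivative of $E_k|\zeta_1-t|$ is twice the density of $\zeta_1$. If $\gamma=0$, the two densities agree on $(-1,1)$. They are analytic, so they agree everywhere, and $F=G$. Now apply Theorem 4. Q.E.D.

For smooth densities with four matching moments, the noise can be removed at a small loss. The device is the reverse heat flow of Erdős *et al.* [6].

*Theorem 5:* Let $\sigma=0$. Let all $F_i$ have density $f$ and all $G_i$ have density $g$. Suppose that $f$ and $g$ are infinitely differentiable on the line, vanish outside $[-\frac12,\frac12]$, are centered, and have the same first four moments. Suppose also that

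$$\int_{f>0}|f^{(j)}/f|^p f<\infty\qquad\text{for all }j,p\ge1, \tag{6b}$$

and likewise for $g$. For each $0<\epsilon<1/2$ there is $C=C(f,g,\epsilon)$ such that

$$P_e^*\ge\tfrac12-CN^{\epsilon-1/2}\qquad\text{whenever }n\le N^{1-\epsilon}.$$

*Proof:* Take $N$ large. Put $t=N^{-\epsilon/3}$, fix an integer $k\ge9/\epsilon$, and define

$$h=\sum_{j<k}\frac{(-t/2)^j}{j!}f^{(2j)} .$$

Let $\phi_t$ be the centered normal density of variance $t$. On differentiating $h*\phi_t$ in $t$, all terms but one cancel, and that term has $L^1$ norm $O(t^{k-1})$. Hence

$$\|h*\phi_t-f\|\le Ct^k .$$

Integration by parts shows that $h$ has integral 1 and mean 0, and that its first four moments are determined by those of $f$.

We must make $h$ nonnegative. The derivatives of $f$ vanish almost everywhere on $\{f=0\}$, so $h=f(1+w)$ almost everywhere. By (6b), $\int|w|^kf\le Ct^k$. Let $w_0=w$ where $|w|\le1/2$, and $w_0=0$ elsewhere. Then $\int|w-w_0|f\le Ct^k$.

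There is a polynomial $p$ of degree at most four such that $pf$ and $(w-w_0)f$ have the same moments of orders 0 through 4. Its coefficients are $O(t^k)$, because the moment matrix of $f$ is invertible. Thus

$$\tilde f=f(1+w_0+p)$$

is an admissible density, has the same first four moments as $h$, and satisfies $\|\tilde f*\phi_t-f\|\le Ct^k$. Construct $\tilde g$ in the same way. Its first four moments equal those of $\tilde f$.

Replacing $f$ and $g$ by $\tilde f*\phi_t$ and $\tilde g*\phi_t$ in all $nN$ entries changes the law of the data by at most $CnNt^k\le C/N$. The new problem has the form (2a) with $\sigma^2=t$, and it satisfies (4a). Corollary 4b) gives the result, since $\sigma^{-6}=N^\epsilon$. Q.E.D.

Condition (6b) holds, for example, for the standard bump density times any positive smooth function. Theorem 4 applies to distinct densities of this kind, so their required training size is $N^{1+o(1)}$.

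## VII. Conclusions

For centered sub-Gaussian variables, identically distributed within each class and observed with Gaussian noise, knowing the independent coordinates has a definite value. With that knowledge, one training vector per class gives perfect discrimination. Without it, order $N$ vectors are needed unless the variances differ. Every rotation invariant rule pays this price even when the observed coordinates are themselves independent.

Three questions remain open. The constants in Corollary 6b) do not match, and we have not shown that there is a sharp critical ratio $n/N$. Without noise, our lower bound requires smoothness and four matching moments, and reaches only $N^{1-\epsilon}$. Finally, the rule of Theorem 4 searches over all orthonormal bases, and the computational lower bounds in [1] suggest that efficient rules may need more data.

## References

[1] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

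[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford: Oxford Univ. Press, 2013.

[3] S. Bubeck and S. Ganguly, "Entropic CLT and phase transition in high-dimensional Wishart matrices," *Int. Math. Res. Not.*, no. 2, pp. 588–606, 2018.

[4] B. Chandrasekaran and A. K. Jain, "Independence, measurement complexity, and classification performance," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-5, pp. 240–244, 1975.

[5] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, vol. 52, 2024.

[6] L. Erdős, S. Péché, J. A. Ramírez, B. Schlein, and H.-T. Yau, "Bulk universality for Wigner matrices," *Comm. Pure Appl. Math.*, vol. 63, pp. 895–925, 2010.

[7] P. Hall, J. S. Marron, and A. Neeman, "Geometric representation of high dimension, low sample size data," *J. Roy. Statist. Soc. B*, vol. 67, pp. 427–444, 2005.

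[8] A. Kontorovich, "On the tensorization of the variational distance," *Electron. Commun. Probab.*, vol. 30, 2025.

[9] Z. Li, Y. Zhang, and S. Arora, "Why are convolutional nets more sample-efficient than fully-connected nets?" in *Proc. Int. Conf. Learning Representations*, 2021.

[10] A. Y. Ng, "Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance," in *Proc. Int. Conf. Machine Learning*, 2004.

[11] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, pp. 2416–2451, 2018.

[12] Yu. V. Prokhorov, "A local theorem for densities," *Dokl. Akad. Nauk SSSR*, vol. 83, pp. 797–800, 1952.

[13] J. Ray Choudhury, A. Saha, S. Roy, and S. Dutta, "Robust classification of high-dimensional data using data-adaptive energy distance," in *Proc. ECML PKDD*, 2023, arXiv:2306.13985.

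[14] S. Roy, S. Sarkar, S. Dutta, and A. K. Ghosh, "On generalizations of some distance based classifiers for HDLSS data," *J. Mach. Learn. Res.*, vol. 23, 2022.

[15] T. Tao and V. Vu, "Random covariance matrices: Universality of local statistics of eigenvalues," *Ann. Probab.*, vol. 40, pp. 1285–1315, 2012.

[16] J. W. Van Ness, "Dimensionality and classification performance with independent coordinates," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-7, pp. 560–564, 1977.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge: Cambridge Univ. Press, 2018.
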